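# On the Expressive Power of Transformers without Negative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight quantization has pushed Transformers toward formats with very few values. It was recently argued that ternary weights are the limit, because ReLU Transformers with weights in $\{0,1\}$ are not universal on the cube $[-1,1]^N$. In this paper, we ask on which input sets this collapse actually occurs. We prove that it is confined to one orthant: on every compact set that avoids $[0,\infty)^N$, the $\{0,1\}$ model has the same uniform closure as the $n$-bit model with the same number of blocks, for every $n$, once that number passes a threshold. In the worst case the threshold is $\log_3N+\mathcal O(1)$. On inputs whose negative parts have average at least $\theta$, it is $\Theta(1+\log\min\{N,1/\theta\})$, and hence bounded independently of the dimension. We also show that the negative weights of a ternary Transformer can be removed at the cost of a constant factor in width and depth, up to an additive constant and a doubly logarithmic term in the accuracy.

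## 1. Introduction

Weight quantization stores each parameter of a model in a small alphabet, and a basic theoretical task is to decide how small the alphabet can be. Zhang [1] studied this task for blocks made of ReLU attention and a Multi-Layer Perceptron (MLP). In his formulation, the 1-bit alphabet is $\{0,1\}$ and the $n$-bit alphabet is $\{0,\pm1,\dots,\pm(n-1)\}$ for $n\ge2$. He observed an *expressive collapse* of the 1-bit model on $[-1,1]^N$, and concluded that the ternary format is the limiting precision.

The step from ternary to 1-bit weights removes the minus sign. For an MLP this cannot be repaired, since nonnegative weights make the network monotone [4]. Attention is different. It multiplies quantities computed from the input, and the input may contain negative numbers even if the weights do not. This raises three questions.

1. On which input sets does the 1-bit model collapse?
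2. Where it does not collapse, how many blocks does it need to match the $n$-bit model?
3. How much larger than a given ternary model must a 1-bit model be in order to reproduce it?

We write $\mathbb O=[0,\infty)^N$ for the nonnegative orthant.

**Theorem 1 (Location of the Collapse).** *Let $K\subset\mathbb R^N$ be nonempty and compact.*

- *i) If $K\cap\mathbb O=\emptyset$ and $B\ge\lceil\log_3N\rceil+4$, then for every $n$, the 1-bit and $n$-bit Transformers with $B$ blocks have the same closure in $\mathcal C(K,\mathbb R^M)$. If the output may be multiplied by one positive scale, these 1-bit Transformers are dense.*
- *ii) If $K\cap\mathbb O\ne\emptyset$, every Transformer with nonnegative weights is at distance at least $1$ from the constant $-1$, which one ternary block computes.*
- *iii) With no scale and any number of blocks, 1-bit Transformers are dense in $\mathcal C(K,\mathbb R^M)$ if and only if $K$ avoids both $\mathbb O$ and $\mathbb Z^N$.*

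Theorem 1 answers the first question. The collapse on $[-1,1]^N$ is caused by a corner of relative volume $2^{-N}$. Elsewhere, one negative coordinate is enough, even if its position and size vary with the input.

For $K$ avoiding $\mathbb O$, let $B^*(K)$ be the least $B_0\ge1$ such that the 1-bit and $n$-bit closures coincide for all $B\ge B_0$ and all $n$. For $0<\theta\le1/2$, define
$$K_\theta=\Big\{x\in[-1,1]^N:\ \frac1N\sum_{i=1}^N\max\{-x_i,0\}\ge\theta\Big\}.$$

**Theorem 2 (Number of Blocks).**

- *i) The maximum of $B^*(K)$ over compact sets avoiding $\mathbb O$ lies between $\lceil\log_3N\rceil$ and $\lceil\log_3N\rceil+4$.*
- *ii) With absolute implied constants, $B^*(K_\theta)=\Theta\big(1+\log\min\{N,1/\theta\}\big)$.*

Theorem 2 answers the second question. The lower bounds already apply to approximating the constant $-1$ with arbitrary nonnegative real weights and unlimited width. The dimension-free upper bound is the main technical result. It cannot be obtained by simulating polynomials with nonnegative coefficients, which need degree $\Omega(N)$ for the same task when $\theta\le1/8$.

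**Theorem 3 (Size Overhead).** *Let $K$ be compact and avoid $\mathbb O$. There is a constant $C_K$ with the following property. Every ternary Transformer of width $w$ and depth $\Lambda$ is approximated on $K$, within any $\epsilon\in(0,1/2]$, by a 1-bit Transformer of width at most $Cw+C_K$ and depth at most $C\Lambda+\log_2\log_2(w/\epsilon)+C_K$. Here $C$ is absolute.*

Theorem 3 answers the third question. Table 1 compares our results with earlier ones.

**Table 1.** Universal approximation under restrictions on the weights.

| Studies | Model | Weights | Universal approximation |
|---|---|---|---|
| Güntürk and Li [3] | quadratic or ReLU MLP | nonzero weights $\pm1$ or $\pm\frac12$ | yes, away from the boundary of $[0,1]^N$ |
| Wang et al. [4] | MLP, monotone activation | nonnegative, free biases | no |
| Zhang [1] | ReLU attention and MLP | $\{0,1\}$ | no, on $[-1,1]^N$ |
| This work | ReLU attention and MLP | $\{0,1\}$ | iff $K\cap(\mathbb O\cup\mathbb Z^N)=\emptyset$ |
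| This work | ReLU attention and MLP | $\{0,1\}$, one output scale | iff $K\cap\mathbb O=\emptyset$ |

Section 2 fixes the model and reviews related work. Section 3 outlines the proofs, and Section 4 states the formal results. Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notations

We write $[N]=\{1,\dots,N\}$, $t^+=\max\{t,0\}$ and $t^-=(-t)^+$. The all-ones vector is $\mathbf 1$. The set $K\subset\mathbb R^N$ is always nonempty and compact. Functions are identified with their restrictions to $K$, and distances between them are uniform distances on $K$.

For $x\in\mathbb Q^N$, let $q(x)$ be the least common denominator of its coordinates. We put
$$\Gamma_B(x)=q(x)^{-3^B}\,\mathbb Z\quad\text{for }x\in\mathbb Q^N,\qquad\Gamma_B(x)=\mathbb R\quad\text{otherwise.}$$

### 2.2 Weight-Quantized Transformers

We use the block of [1], which maps a vector $x$ to a vector $y$ by
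$$z=\mathbf W_{\rm x}x+\sum_{i=1}^{N_h}\Big[\mathbf W_{\rm o}^{(i)}\big(\mathbf W_{\rm v}^{(i)}x+b_{\rm v}^{(i)}\big)\Big(\big(\mathbf W_{\rm k}^{(i)}x+b_{\rm k}^{(i)}\big)^{\top}\big(\mathbf W_{\rm q}^{(i)}x+b_{\rm q}^{(i)}\big)\Big)^{+}+b_{\rm o}^{(i)}\Big],$$
$$h^{(0)}=z,\qquad h^{(l)}=\big(\mathbf W^{(l)}h^{(l-1)}+b^{(l)}\big)^+\ \ (l\in[L]),\qquad y=\mathbf W_{\rm z}z+h^{(L)}.$$
A Transformer is a composition of $B$ blocks. All dimensions, head counts and MLP depths $L\ge1$ are free and may vary between blocks. The *width* is the largest dimension or head count that occurs. The *depth* is the total number of attention modules and MLP layers. The word "weights" always includes biases.

For $B\ge1$, let $\mathcal F^n_B$ be the set of scalar functions computed by $B$ blocks with $n$-bit weights, and write $\mathcal S_B=\mathcal F_B^1$. Let $\mathcal S_0$ be the set of affine functions with nonnegative integer coefficients. Let $\mathcal A_{B+1}$ be the set of finite sums of terms $u\cdot(vw)^+$ with $u,v,w\in\mathcal S_B$.

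**Lemma 1.** *For every $B\ge0$, the following hold.*

1. *$\mathcal S_B$ is closed under addition, and $\mathcal S_B\subset\mathcal A_{B+1}$.*
2. *If $a\in\mathcal A_{B+1}$, then $a$ and $a^+$ belong to $\mathcal S_{B+1}$.*
3. *A product of $m$ members of $\mathcal S_B$, all but at most one of which are nonnegative on $K$, belongs to $\mathcal S_{B+\lceil\log_3m\rceil}$.*

The proof is in Appendix A. It also shows that Transformers can be run in parallel, so it suffices to treat scalar targets.

### 2.3 Related Works

Universal approximation by quantized networks with signed weights was studied by Ding et al. [2] and by Güntürk and Li [3]. For nonnegative weights, Wang et al. [4] proved that MLPs and convolutional networks are not universal. Mikulincer and Reichman [5] and Bakaev et al. [6] studied the size and depth of monotone networks. The models in [4–6] contain no product of two input-dependent quantities.

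The idea that a negative variable can replace negative coefficients is classical in one variable. Toland [7] and Nussbaum and Walsh [8] obtained approximation theorems for polynomials with nonnegative real coefficients, and Trigub [9] also treated natural coefficients. We regard these as the closest antecedents of Theorem 1. Minguzzi [10] proved a Stone–Weierstrass theorem for convex cones of nonnegative functions, with applications to rational functions with nonnegative coefficients. Our classes allow neither division nor real scalars, and their degree is bounded by $3^B$.

Restrictions on values at rational points, such as those expressed by $\Gamma_B$, are known from lattice-ordered groups; see Goodearl and Handelman [11] and Abbadini, Marra and Spada [12]. For signed weights, the distance formula in Theorem 4 is of that known type. Our contribution there is that it survives the loss of subtraction, on which the lattice operations rely. These restrictions also show that the density statement of [1] for $n\ge2$ must exclude integer points, where integer weights give integer outputs.

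## 3. Proof Sketches

The proofs are organized around the *sign depth*
$$\beta(K)=\min\{B\ge0:\ \text{some }g\in\mathcal S_B\text{ is strictly negative on }K\}.$$

We first show that any negative function $g$, however irregular, is enough. Multiplying $g$ by a nonnegative function gives a penalty, and a large penalty inside a ReLU switches a function off outside a chosen region. We start far below the target and add such localized pieces until the target is reached. This costs three blocks beyond $\beta(K)$.

It remains to estimate $\beta(K)$. The function
$$\sum_{i}x_i\prod_{j\ne i}(1+\lambda x_j^+)$$
is negative on $K$ for large $\lambda$, and it needs about $\log_3N$ blocks. For the lower bound, we flip disjoint groups of coordinates of $\mathbf 1$ and add up the resulting relative drops of the output. Each block at most triples the bound on this sum.

The dimension-free bound needs a different idea. Averaging over coordinates costs no blocks, so we can take expectations over a random coordinate $X$ of the input. We look for a nonnegative *decreasing* function $h$, because then $\mathbb E[Xh(X)^r]<0$ for large $r$. We build a random variable $V$ that is negative with high probability, and use it to close a gate whenever another random coordinate $Z$ is positive. The signal that passes the gate is multiplied by $Z$, so its average slope is negative. All relevant ratios stay polynomial in $1/\theta$, which gives $\mathcal O(\log(1/\theta))$ blocks.

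For Theorem 3, we use the Newton iteration for the reciprocal of $-1$, namely $u\mapsto u^2+2u$. It contains no subtraction and converges quadratically.

## 4. Main Results

### 4.1 Universal Approximation

**Theorem 4.** *Suppose that $\beta(K)<\infty$ and $B\ge\beta(K)+3$. For every $f\in\mathcal C(K,\mathbb R)$ and every $n\ge1$,*
$$\operatorname{dist}(f,\mathcal F_B^n)=\sup_{x\in K}\operatorname{dist}\big(f(x),\Gamma_B(x)\big).$$

Theorem 4 shows that the best error does not depend on the number of bits. Its full proof is in Appendix B. The next lemma shows when the hypothesis holds.

**Lemma 2.** *Let $u_1,\dots,u_m\in\mathcal S_B$, and suppose that at each point of $K$ at least one $u_j$ is negative. Then $\beta(K)\le B+1+\lceil\log_3m\rceil$.*

*Proof.* By compactness, $\min_ju_j\le-\delta$ on $K$ for some $\delta>0$. Take an integer $\lambda>m/\delta$ and put
$$g=\sum_{j}u_j\prod_{l\ne j}(1+\lambda u_l^+)=\prod_{l}(1+\lambda u_l^+)\cdot\sum_j\frac{u_j}{1+\lambda u_j^+}.$$
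Every term of the last sum is below $1/\lambda$, and one is at most $-\delta$. Hence $g<0$ on $K$. Lemma 1, applied to the first expression, gives the number of blocks. $\square$

Taking $u_j=x_j$, we obtain
$$K\cap\mathbb O=\emptyset\quad\Longrightarrow\quad\beta(K)\le\lceil\log_3N\rceil+1.\tag{1}$$

**Remarks.** We can now prove Theorem 1. The equality of closures in i) follows from Theorem 4 and (1). Since $\mathbb Z\subset\Gamma_B(x)$, applying Theorem 4 to $\lambda f$ gives $\operatorname{dist}(f,\lambda^{-1}\mathcal S_B)\le1/(2\lambda)$ for every $\lambda>0$. This proves density with an output scale.

For ii), nonnegative weights map points of $\mathbb O$ to nonnegative outputs. For iii), necessity follows from ii) and from the integrality of outputs on $\mathbb Z^N$. Conversely, if $K$ avoids both sets, then $q(x)\ge2$ at its rational points. The distance in Theorem 4 is then at most $2^{-3^B-1}$, which tends to zero. $\square$

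### 4.2 Number of Blocks

**Theorem 5.** *For all $N$ and $0<\theta\le1/2$, we have $\beta(K_\theta)\le38\log_3(1/\theta)+120$.*

The constants are not optimized. The full proof is in Appendix C.

The ReLU is essential in Theorem 5. Let $\theta\le1/8$, and let $P$ be a polynomial of degree $d$ with nonnegative coefficients that is negative on $K_\theta$. Draw $x\in\{\pm1\}^N$ with independent entries, each equal to $-1$ with probability $2\theta$. Every monomial of $P$ has mean at least $(1-4\theta)^d$. With the Chernoff bound, this gives
$$(1-4\theta)^dP(\mathbf 1)\le\mathbb E P(x)\le P(\mathbf 1)\Pr(x\notin K_\theta)\le P(\mathbf 1)e^{-\theta N/4}.$$
Since $1-4\theta\ge e^{-8\theta}$, we get $d\ge N/32$.

We next give the lower bound.

**Theorem 6.** *Partition $[N]$ into sets $I_1,\dots,I_m$, and let $0<\delta\le1$. Let $x^{(j)}$ equal $-\delta$ on $I_j$ and $1$ elsewhere. If a Transformer with $B$ blocks and nonnegative real weights is negative at every $x^{(j)}$, then $3^B>m/(1+\delta)$.*

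*Proof.* Say that a function $F$ has *order $d$* if
$$|F(x^{(j)})|\le F(\mathbf 1)\ \text{ for all }j,\qquad\sum_{j=1}^m\big(F(\mathbf 1)-F(x^{(j)})\big)\le(1+\delta)\,d\,F(\mathbf 1).$$
Order $d$ implies every larger order. Nonnegative constants have order $0$, and coordinates have order $1$. Nonnegative linear combinations preserve order $d$. So does the ReLU, which fixes $F(\mathbf 1)$, does not decrease $F(x^{(j)})$, and does not increase $|F(x^{(j)})|$.

Orders add under products. Indeed, for $y=x^{(j)}$, the inequalities $F(y)\le F(\mathbf 1)$ and $G(y)\le G(\mathbf 1)$ give
$$F(\mathbf 1)G(\mathbf 1)-F(y)G(y)\le\big(F(\mathbf 1)-F(y)\big)G(\mathbf 1)+F(\mathbf 1)\big(G(\mathbf 1)-G(y)\big).$$
A block therefore at most triples the order, and the output $F$ has order $3^B$. If every $F(x^{(j)})$ is negative, then $F(\mathbf 1)>0$ and $mF(\mathbf 1)<(1+\delta)3^BF(\mathbf 1)$. $\square$

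**Remarks.** We now prove Theorem 2. Theorem 4 gives $B^*(K)\le\beta(K)+3$, so the upper bounds follow from (1) and Theorem 5.

For the lower bounds, put $B=B^*(K)$. The constant $-1$ lies in the closure of $\mathcal S_B$, so some member of $\mathcal S_B$ is negative on $K$. For i), take $m=N$, $\delta=1/N$, $I_j=\{j\}$ and $K=\{x^{(1)},\dots,x^{(N)}\}$. Theorem 6 gives $3^B>N^2/(N+1)>N-1$, so $3^B\ge N$.

For ii), put $\mu=\min\{N,1/\theta\}$, $s=\lceil\theta N\rceil$ and $m=\lfloor N/s\rfloor$. Then $m\ge N/(2s)\ge\mu/4$. Take $\delta=1$ and $m$ parts of size at least $s$. All the points $x^{(j)}$ lie in $K_\theta$, so $3^B>\mu/8$. $\square$

### 4.3 Size Overhead

Theorem 3 rests on the following lemma, proved in Appendix D. It says that one extra input equal to $-1$ can replace every negative weight.

**Lemma 3.** *Let $F$ be a ternary Transformer of width $w$ and depth $\Lambda$. There is a 1-bit Transformer $\Phi(x,u)$ of width at most $Cw$ and depth at most $C\Lambda$ such that $\Phi(x,-1)=F(x)$. For every $R\ge Cw$, it is $R^{C^\Lambda}$-Lipschitz on $[-R,R]^{N+1}$ in the maximum norm. Here $C\ge2$ is absolute.*

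**Remarks.** We deduce Theorem 3. Since $-1\in\Gamma_B(x)$ for all $x$, Theorem 4 gives a 1-bit function $u_0$, depending only on $K$, with $|u_0+1|\le1/2$ on $K$. One block computes
$$u_{j+1}=(u_j\cdot u_j)^++u_j+u_j$$
while carrying $x$ along. As $u_{j+1}+1=(u_j+1)^2$, we have $|u_j+1|\le2^{-2^j}$.

Put $R=Cw+\max_{x\in K}\|x\|_\infty$. By Lemma 3, $\Phi(x,u_j(x))$ is within $\epsilon$ of $F(x)$ as soon as
$$2^j\ge C^\Lambda\log_2R+\log_2(1/\epsilon).$$
This holds for some $j\le\Lambda\log_2C+\log_2\log_2(w/\epsilon)+C_K$. $\square$

## 5. Examples

The following examples are exact consequences of the theorems. We report no numerical experiments.

### 5.1 The Cube

For $x$ uniform in $[-1,1]^N$, each $x_i^-$ has mean $1/4$. By Hoeffding's inequality, $K_{1/8}$ has relative volume at least $1-e^{-N/32}$. Thus a number of blocks independent of $N$ makes the 1-bit and $n$-bit closures equal on all but an exponentially small part of the domain used in [1].

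### 5.2 Sign Vectors

Let $K=\{\pm1\}^N\setminus\{\mathbf 1\}$. Every integer-valued function on $K$ is computed exactly by a 1-bit Transformer with $\lceil\log_3N\rceil+4$ blocks, since integers at distance below $1$ are equal. By Theorem 6, the constant $-1$ already needs more than $\log_3(N/2)$ blocks. For $N=2$, the one-block function
$$1+x_1+x_2+2x_1x_2^++2x_2x_1^+$$
equals $-1$ on $K$ and $7$ at $\mathbf 1$.

### 5.3 Centered Inputs

Suppose that $K$ consists of nonzero vectors with coordinate sum zero. This holds for nonconstant vectors after layer normalization without a learned affine map. Then
$$\sum_i\Big(\sum_{j\ne i}x_j\Big)x_i^+=-\sum_i(x_i^+)^2<0\quad\text{on }K.$$
Hence $\beta(K)\le1$, and four blocks make the 1-bit and $n$-bit closures equal in every dimension.

## 6. Conclusions and Prospects

We determined where Transformers with weights in $\{0,1\}$ collapse. They match the $n$-bit models precisely on compact sets that avoid the nonnegative orthant. We found the required number of blocks up to an additive constant in the worst case, and up to a constant factor on $K_\theta$. We also showed that removing the negative weights of a ternary model has a small cost in size. The limiting precision therefore depends on the input set as well as on the alphabet.

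Several questions remain open. We do not know the optimal coefficient of $\log_3(1/\theta)$, which lies between $1$ and $38$. We have not estimated $C_K$ or minimized the widths in Theorems 1 and 2, and we have not described the full closure when $K$ meets $\mathbb O$. Finally, our results concern the ReLU attention of [1]. Softmax attention over several tokens requires a separate analysis.

## Appendix A. Full Proof of Lemma 1

Finitely many 1-bit Transformers with $B\ge1$ blocks can be run in parallel. They share the input and use disjoint heads and disjoint hidden coordinates. Keys, queries and values are padded with zeros. Shorter MLPs are padded with identity layers, which is valid because their hidden outputs are nonnegative.

To add two parallel outputs $\mathbf W_{{\rm z},j}z_j+h_j$ for $j=1,2$, use the row $(\mathbf W_{{\rm z},1},\mathbf W_{{\rm z},2})$ and append the MLP layer $(h_1+h_2)^+$. The class $\mathcal S_0$ is closed under addition by definition. Also $u=u\cdot(1\cdot1)^+$, and the constant $1$ lies in every $\mathcal S_B$. This proves part 1.

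For part 2 with $B\ge1$, compute all the functions $u,v,w$ in parallel and use one head per term, so that $z=a$. For $B=0$, expand $u$ as a sum of elements of $\{1,x_1,\dots,x_N\}$, using one head for each summand. Expand $vw$ as a sum of products of two such elements, using one key and query coordinate for each product. In both cases, $\mathbf W_{\rm z}=1$ with a zero MLP outputs $a$. Taking $\mathbf W_{\rm z}=0$ with one layer of weight $1$ outputs $a^+$.

For part 3, note that $uvw=u\cdot(vw)^+$ when $v,w\ge0$, and multiply along a ternary tree. $\square$

## Appendix B. Full Proof of Theorem 4

Write $\beta=\beta(K)$. After taking an integer multiple, fix $g\in\mathcal S_\beta$ with $g\le-1$ on $K$. In particular, $K$ avoids $\mathbb O$. We need two lemmas.

**Lemma 4.** *For $x\in K$, the set $\{h(x):h\in\mathcal A_B\}$ is a dense subset of $\Gamma_B(x)$. Moreover, $F(x)\in\Gamma_B(x)$ for every $F\in\mathcal F_B^n$.*

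*Proof.* A block with integer weights maps inputs in $Q^{-1}\mathbb Z$ to outputs in $Q^{-3}\mathbb Z$, for every integer $Q\ge1$. This gives both inclusions.

Let $G$ be the closure of the set in question. It is closed under addition, and it contains $0$, $1$ and a negative coordinate of $x$. Given $t\in G\setminus\{0\}$, choose $s\in G$ of the opposite sign. By Dirichlet's approximation theorem, there are positive integers $a,b$ with $at+bs$ arbitrarily close to $0$. Then $(a-1)t+bs\in G$ is arbitrarily close to $-t$. So $G$ is a closed subgroup of $\mathbb R$.

If some $x_i$ is irrational, then $G=\mathbb R$ because $1,x_i\in G$. Otherwise, let $q_i$ be the reduced denominator of $x_i$. Iterating $u^3=u\cdot(uu)^+$ shows that $x_i^{3^B}\in G$, so $q_i^{-3^B}\in G$ by Bézout's identity. These numbers generate $\Gamma_B(x)$. $\square$

**Lemma 5.** *Let $C\subset U\subset K$, with $C$ compact and $U$ relatively open, and let $h\in\mathcal A_B$. There is $\varphi\in\mathcal S_B$ such that $0\le\varphi\le h^+$ on $K$, $\varphi=h^+$ on $C$, and $\varphi=0$ on $K\setminus U$.*

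*Proof.* We first show that for distinct $y,y'\in K$, some $w\in\mathcal A_{\beta+1}$ satisfies $w(y)<0<w(y')$. Choose $i$ with $y_i\ne y_i'$, and choose an integer $c\ge0$ such that $\ell=c+x_i$ is positive on $K$. The four pairs
$$(u,v)=(1,g),\quad(g^2,g),\quad(1,g\ell),\quad(\ell,g)$$
consist of members of $\mathcal A_{\beta+1}$ with $u>0>v$. Their ratios $-v/u$ are $|g|$, $1/|g|$, $|g|\ell$ and $|g|/\ell$.

One of these ratios is strictly larger at $y$ than at $y'$. If $g(y)\ne g(y')$, it is one of the first two, and otherwise it is one of the last two. Take positive integers $a,b$ with $a/b$ strictly between the two values, and put $w=au+bv$.

Now fix $y\in K\setminus U$ and let $y'$ range over $C$. By compactness, an integer multiple of a finite sum of the functions $w^+$ gives $P\in\mathcal S_{\beta+1}$ with $P\ge0$, $P(y)=0$, and $P\ge1$ on $C$. Then $(1+gP)^+\in\mathcal S_{\beta+2}$ equals $1$ at $y$ and vanishes on $C$.

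The set $K\setminus U$ is compact. An integer multiple of a finite sum of these last functions therefore gives $\psi\in\mathcal S_{\beta+2}$ with $\psi\ge0$, $\psi=0$ on $C$, and $\psi\ge\max_Kh^+$ on $K\setminus U$. Since $B\ge\beta+3$, we have $h+g\psi\in\mathcal A_B$. Put $\varphi=(h+g\psi)^+$. $\square$

We now prove the theorem. Lemma 4 gives the inequality "$\ge$". Since $\mathcal S_B\subset\mathcal F_B^n$, it remains to approximate $f$ from $\mathcal S_B$ within any $e$ that exceeds the supremum.

Put $\eta=e/2^{N+1}$. Let $\mathcal E$ be the set of rational points $x\in K$ with $q(x)^{-3^B}\ge\eta$. This set is finite because $K$ is bounded.

**Step 1: the exceptional points.** Choose a positive integer multiple $F_0$ of $g$ with $F_0\le f-e$. For $x\in\mathcal E$, we have $F_0(x)\in\Gamma_B(x)$. Lemma 4 therefore gives $h_x\in\mathcal A_B$ with $|f-F_0-h_x|<e$ at $x$, and hence on a relatively open neighborhood $U_x$ of $x$. Choose these neighborhoods pairwise disjoint, and note that $h_x>0$ on $U_x$.

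Apply Lemma 5 to $\{x\}\subset U_x$ and $h_x$, and add the resulting functions to $F_0$. We obtain $F\in\mathcal S_B$ with
$$F<f+e\ \text{ on }K,\qquad F>f-e\ \text{ on }\mathcal E.\tag{2}$$

**Step 2: filling from below.** Let $F\in\mathcal S_B$ satisfy (2). The set $C=\{f-F\ge e\}$ is compact and disjoint from $\mathcal E$. For each $x\in C$, Lemma 4 gives $h_x\in\mathcal A_B$ and a relatively open neighborhood $U_x$ on which
$$\eta<h_x<2\eta\qquad\text{and}\qquad F<f.$$

Tile $\mathbb R^N$ by a grid of closed cubes $Q$, and let $Q^*$ be the open concentric cube with twice the side length. Every point lies in at most $2^N$ of the cubes $Q^*$. By the Lebesgue number lemma, if the grid is fine enough, then for each $Q$ meeting $C$ the set $Q^*\cap K$ lies in some $U_x$.

For each such $Q$, apply Lemma 5 to $Q\cap K\subset Q^*\cap K$ and the corresponding $h_x$. The sum $\Psi\in\mathcal S_B$ of these functions satisfies
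$$0\le\Psi\le2^N\cdot2\eta=e,\qquad\Psi\ge\eta\ \text{ on }C,\qquad\Psi=0\ \text{ wherever }F\ge f.$$
Thus $F+\Psi$ again satisfies (2). The residual $f-F$ does not increase anywhere, and it drops by at least $\eta$ wherever it was at least $e$. After finitely many repetitions, $C$ is empty and $|f-F|<e$ on $K$. $\square$

## Appendix C. Full Proof of Theorem 5

Set
$$T=\lceil20/\theta\rceil\ge40,\qquad k=T^6,\qquad r=T^{12},\qquad J=T^{19}.$$
For each integer $a$ with $0\le a<T^7$, we will construct a 1-bit function $u_a$. We will show that at each $x\in K_\theta$, either $\sum_ix_i$ or one of the $u_a$ is negative. Lemma 2 then finishes the proof.

**Step 1: definitions.** Fix $x\in K_\theta$ and $a$, and put $\nu=2^a$. Take the following independent random objects.

- $X$ and $Z$ are uniformly chosen coordinates of $x$.
- The *pool* $Y_1,\dots,Y_J$ consists of coordinates of $x$, each obtained by choosing index $i$ with probability $x_i^2/\|x\|_2^2$.
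- There are $\nu$ tuples $(j_1,\dots,j_k)$, each uniform in $[J]^k$.

To each tuple, associate
$$v=\sum_{s=1}^kY_{j_s}\prod_{s'\ne s}\mathbb 1[Y_{j_{s'}}>0],$$
and let $V$ be the sum of these $\nu$ values. If all $k$ entries $Y_{j_s}$ are positive, then $0<v\le k$. If exactly one entry is nonpositive, then $v$ equals that entry. In all other cases $v=0$.

For $t\in[-1,1]$, define
$$h(t)=2+\mathbb E\Big[Z\,\big(1+t+2T^2VZ^+\big)^+\Big].\tag{3}$$
When $Z<0$, the integrand equals $Z(1+t)\ge-2$, and otherwise it is nonnegative. Hence $h\ge0$ for every $x$ and $a$.

**Step 2: realization with 1-bit weights.** Draw the pool *uniformly* from the coordinates instead, and write $\mathbb E'$ for the corresponding expectation. Put $W=\prod_{j=1}^JY_j^2$ and $\sigma=(\|x\|_2^2/N)^J>0$. The original law has density $W/\sigma$ with respect to the new one. By positive homogeneity of the ReLU,
$$\sigma h(x_i)=\mathbb E'\Big[2W+Z\,\big(W+Wx_i+2T^2\,WVZ^+\big)^+\Big].\tag{4}$$
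The expectation $\mathbb E'$ is a uniform average over a finite set of index choices that does not depend on $x$.

Fix one such choice. Then $WV$ is a sum of products $\prod_{j=1}^J\omega_j(Y_j)$. Each $\omega_j(t)$ is one of
$$t^2=(t\cdot t)^+,\qquad(t^+)^2=t\cdot t^+,\qquad t^3=t\cdot(t\cdot t)^+,\qquad(t^+)^3=(t^3)^+,$$
and $t^3$ occurs at most once in each product. This description also covers tuples with repeated indices. All four functions belong to $\mathcal S_1$, and only $t^3$ can be negative.

By Lemma 1, the functions $W$, $Wx_i$ and $WVZ^+$ belong to $\mathcal S_{B_1}$, where $B_1=1+\lceil\log_3(J+1)\rceil$. The integrand in (4) thus belongs to $\mathcal S_{B_1+1}$. Summing over the $c_a$ index choices gives $H_i=c_a\sigma h(x_i)\in\mathcal S_{B_1+1}$, with $H_i\ge0$ on $K_\theta$. Define
$$u_a=\sum_{i=1}^Nx_iH_i^{\,r}=N(c_a\sigma)^r\,\mathbb E\big[Xh(X)^r\big].\tag{5}$$
Then $u_a\in\mathcal S_{B_2}$, where $B_2=B_1+1+\lceil\log_3(r+1)\rceil$.

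**Step 3: the choice of $a$.** We return to the original law. Fix $x\in K_\theta$ with $\sum_ix_i\ge0$, so that $\mathbb EX^+\ge\mathbb EX^-\ge\theta$. Since $|X|\le1$, each of the events $X\ge1/T$ and $X\le-1/T$ has probability at least $\theta-1/T\ge1/T$. As $\mathbb EX^2\le1$, it follows that
$$p:=\Pr(Y_1>0)\ge T^{-3},\qquad\kappa:=\Pr(Y_1\le-1/T)\ge T^{-3}.$$
In particular, $p^k\le(1-T^{-3})^k\le1/T$. We can therefore choose $a\ge0$ such that $\nu=2^a$ satisfies
$$\frac1{2T}<\nu p^k\le\frac1T.$$
This value is admissible, because $a\le3k\log_2T<T^7$.

**Step 4: $V$ is usually negative.** We claim that
$$\mathbb EV^+\le2T^5,\qquad\Pr(V>-1/T)\le5/T.\tag{6}$$

Reveal the indices of one tuple, and the corresponding pool entries, one at a time. Each index repeats an earlier one with probability at most $k/J$. Otherwise its pool entry is independent of everything revealed so far. Hence
$$\Pr(v>0)\le(p+k/J)^k\le p^k\exp\big(k^2/(Jp)\big)\le2p^k.$$
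So the probability that some tuple has $v>0$ is at most $2/T$, and $\mathbb EV^+\le2k/T=2T^5$.

Let $\hat p$ and $\hat\kappa$ be the fractions of the pool that are positive and at most $-1/T$, respectively. Each has variance at most $1/(4J)$. By Chebyshev's inequality, with probability at least $1-2/T$, both lie within $T^{-9}/2$ of their means. In that case $\hat p\ge p(1-\frac1{2k})$ and $\hat\kappa\ge T^{-3}/2$.

Given such a pool, the tuples are independent, and each satisfies $v\le-1/T$ with probability
$$k\hat\kappa\hat p^{\,k-1}\ge T^3p^k/4.$$
The conditional probability that none does so is at most $\exp(-\nu T^3p^k/4)\le e^{-T^2/8}\le1/T$.

If no tuple has $v>0$ and some tuple has $v\le-1/T$, then $V\le-1/T$. Adding the three failure probabilities proves (6).

**Step 5: $h$ is decreasing.** By (3) and (6), we have $h\le4+4T^7\le5T^7$. For $-1\le t<t'\le1$, consider the difference quotient of the integrand in (3).

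- If $Z<0$, it equals $Z$.
- If $Z\ge1/T$ and $V\le-1/T$, it equals $0$, because $2T^2VZ\le-2$.
- Otherwise it lies in $[0,Z]$, and either $0\le Z<1/T$ or $V>-1/T$.

Taking expectations and using (6), we obtain
$$\frac{h(t')-h(t)}{t'-t}\le-\theta+\frac1T+\frac5T\le-\frac1T.$$
Thus $h(0)>h(1)\ge0$, and
$$h(-1/T)\ge h(0)+T^{-2}\ge h(0)\Big(1+\frac1{5T^9}\Big).$$

**Step 6: conclusion.** The function $h$ is nonnegative and decreasing, and $\Pr(X\le-1/T)\ge1/T$. With Bernoulli's inequality, this gives
$$\mathbb E\big[Xh(X)^r\big]\le h(0)^r-T^{-2}h(-1/T)^r\le h(0)^r\Big(1-\frac{r}{5T^{11}}\Big)<0.$$
By (5), $u_a(x)<0$.

Apply Lemma 2 to the $T^7+1$ functions $\sum_ix_i$ and $u_0,\dots,u_{T^7-1}$. Using $\lceil\log_3(m+1)\rceil\le\log_3m+1$ for integers $m\ge1$, and $T\le27/\theta$, we get
$$\beta(K_\theta)\le B_2+1+\lceil\log_3(T^7+1)\rceil\le38\log_3T+6\le38\log_3(1/\theta)+120.\qquad\square$$

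## Appendix D. Full Proof of Lemma 3

For $u<0$ and any real $t$, we have $ut=(ut)^++u\,t^+$. Hence one 1-bit block, with two heads per coordinate, maps a state $(s,u)$ to $(s,us,u)$. At $u=-1$, every affine function of $s$ with ternary coefficients is an affine function of this extended state with coefficients in $\{0,1\}$. We insert this block before each operation of $F$, and carry $u$ through $\mathbf W_{\rm x}$ and $\mathbf W_{\rm z}$.

To simulate an attention module, compute its keys, queries and linear term from the extended state. Replace each value vector $v$ by $(v,-v)$, and replace $\mathbf W_{\rm o}$ by the matrix $(\mathbf W_{\rm o}^+,\mathbf W_{\rm o}^-)$ of its entrywise positive and negative parts. Produce each $b_{\rm o}^{(i)}$ as the value of an extra head whose gate equals $1$.

To simulate an MLP, keep $(z,h^{(l)})$ as the state. One block with a one-layer MLP computes the next hidden vector and passes $z$ through $\mathbf W_{\rm z}$. A final block forms $\mathbf W_{\rm z}z+h^{(L)}$. The resulting Transformer $\Phi$ has $B'=\mathcal O(\Lambda)$ blocks, each with one MLP layer and width $\mathcal O(w)$. It satisfies $\Phi(x,-1)=F(x)$.

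Each of these blocks consists of a bounded number of stages. A stage takes sums of $\mathcal O(w)$ terms, products of two terms, or ReLUs. So there is an absolute constant $c\ge2$ such that, for $\rho\ge Cw$, the block maps the maximum-norm ball of radius $\rho$ into the ball of radius $\rho^c$ and is $\rho^c$-Lipschitz there. The Lipschitz constant of $\Phi$ on the ball of radius $R$ is therefore at most $R^{c+c^2+\dots+c^{B'}}$. This is at most $R^{C^\Lambda}$ for a sufficiently large absolute $C$. $\square$
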